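\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\DeclareMathOperator{\rep}{rep}

\title{Majorities, Minorities, and Lost Seats:\\ Limits on Unifying Majoritarian and Proportional Stability in Multiwinner Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(p,r)$-stability framework of Scriven and Kohli places majoritarian and proportional guarantees on one scale. We ask how well a single committee can provide both. A group of voters \emph{loses} $D$ seats if, against some unelected candidate, the number of committee members that someone in the group prefers is $D$ below the group's proportional share. We show that the two goals conflict: for each fixed $L$, some elections with $k$ seats allow every majority to lose fewer than $L$ seats only if another group loses $\Omega(k^{1/L})$. We determine this trade-off for complete party list elections with at most $h$ parties, each holding at least $2h^3$ quotas of first preferences. There, a polynomial time rule keeps the loss of every majority below $L$ and that of every group below $h^{1/L}+L$, the exponent is optimal, and the best uniform bound on the loss is $(1+o(1))\ln h/\ln\ln h$. For unrestricted elections, the best uniform bound lies between $(1-o(1))\ln k/\ln\ln k$ and $O(\ln k)$. Finally, we separate the tractable from the hard cases of deciding whether a $(p,r)$-stable committee exists, at every fixed rational point with $r\ne p$.
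\end{abstract}

\section{Introduction}\label{sec:intro}

When a committee is elected from ranked ballots, a group of voters may object that an excluded candidate is better, for all of them, than too many of those elected. Scriven and Kohli \cite{sk} turn this objection into a two-parameter criterion. A committee is \emph{$(p,r)$-stable} if no $p$-fraction of the voters unanimously prefers an outsider to more than a $(1-r)$-fraction of the committee. The criterion includes strong Gehrlein stability, which is majoritarian, and local stability, which is proportional.

A common scale raises the question of whether both kinds of guarantee can be met together. The natural benchmark is the diagonal $r=p$, where each group is protected in proportion to its size. We measure the distance from it in seats, and call a group's shortfall its \emph{loss}. In classical apportionment, every party can be kept within one seat of its share \cite{by}. One might hope for a committee that keeps every group, large or small, within a constant number of seats.

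We show that no such constant exists, and we quantify the conflict between large and small groups. Throughout, a majority is a group of more than half the voters.

\begin{enumerate}
\item \textbf{Protecting majorities costs minorities.} For each fixed $L$, there are elections with $k$ seats in which keeping the loss of every majority below $L$ forces some group to lose $\Omega(k^{1/L})$ seats (Theorem \ref{thm:lower} and Corollary \ref{cor:tradeoff}). In particular, giving every majority its share rounded down can cost another group a constant fraction of the committee.

\item \textbf{The trade-off is tight for party lists with large parties.} Consider complete party list elections with at most $h$ parties, each holding at least $2h^3$ quotas of first preferences. We give a polynomial time rule under which majorities lose fewer than $L$ seats and all groups lose fewer than $h^{1/L}+L$ (Theorem \ref{thm:lists}). The exponent is optimal for every $L$, and the best uniform bound on this domain is $(1+o(1))\ln h/\ln\ln h$ (Corollary \ref{cor:tight}).

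\item \textbf{A logarithmic loss is always attainable.} Every election has a committee under which all groups lose $O(\ln k)$ seats. This is optimal up to a factor $O(\ln\ln k)$ (Theorem \ref{thm:upper} and Corollary \ref{cor:general}).

\item \textbf{Complexity off the diagonal.} For fixed rational $r\ne p$, existence of a $(p,r)$-stable committee is decidable in polynomial time if $r<p$, or if $r=1$ and $p\le 1/2$. It is NP-hard or coNP-hard otherwise (Theorem \ref{thm:complexity}). This answers the complexity question of \cite{sk} away from the diagonal.
\end{enumerate}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelims} fixes notation. Section \ref{sec:general} treats unrestricted elections, Section \ref{sec:lists} party lists, and Section \ref{sec:complexity} computation. Section \ref{sec:discussion} describes what remains open. The proofs are in the Appendices.

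\subsection{Related Works}\label{sec:related}

Scriven and Kohli \cite{sk} prove that $(1,r)$-stable committees always exist, and give a necessary condition for universal realizability elsewhere. For complete party lists with an odd number of voters, they obtain $(1/2,\,1/2-\ell/2k)$-stability, where $\ell$ is the number of parties in the top component of the majority graph. This bound can be linear in the number of parties, and it concerns a single value of $p$.

The line $r=1/k$ corresponds to Condorcet winning sets \cite{els} and local stability \cite{aefls}, for which constant-factor approximations exist \cite{jmw,clrvw}. The closest published work on larger $r$ is that of Song, Nguyen, and Lin \cite{snl}. They find a set of $(1+o(1))t/\alpha$ candidates, as $t\to\infty$, such that for each outsider at most an $\alpha$-fraction of the voters rank fewer than $t$ members above it. This already implies that each fixed point with $r<p$ is universally realizable for large $k$. Their requirement is stronger than stability, but the resulting loss is bounded only by $o(k)$ and the committee depends on $p$.

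Other recent axioms for ranked ballots can always be met exactly. Rank-PJR+ \cite{bp} counts the members ranked above a cutoff that is common to the whole group. Strong-PSC \cite{agl} and robust PSC \cite{mk} reduce a group's claim for each candidate that disrupts its agreement, whether or not that candidate is elected. Stability uses each voter's own position for the outsider as the cutoff and counts only elected candidates.

We borrow several techniques. Our lower bound nests cyclic profiles, as do the lower bounds in \cite{els,jmw,snl}; the new ingredient is a choice of quotas that makes rounding errors accumulate over many levels. Our general upper bound works in rounds on a shrinking electorate, following Jiang, Munagala, and Wang \cite{jmw}. Each round uses a fixed point in the spirit of fractional stable matchings \cite{af} and the ordinal Lindahl equilibria used in \cite{snl}. Our party list rule builds a tree by cycle contraction, as in Edmonds' branching algorithm \cite{edmonds}. Our reduction for $r=1$ adapts the approach to weak Gehrlein stability in \cite{aefls}.

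\section{Preliminaries}\label{sec:prelims}

An election $E=(C,V,\succ)$ has $m$ candidates and $n$ voters with strict rankings. A committee is a set $S\subseteq C$ of size $k\le m$. The \emph{quota} of a group $W\subseteq V$ is $q(W)=k|W|/n$.

\begin{defn}[\cite{sk}]
For $p,r\in(0,1]$, a committee $S$ is \emph{$(p,r)$-stable} if there are no $c\notin S$, $W\subseteq V$, and $S^*\subseteq S$ with $|W|\ge pn$ and $|S^*|>(1-r)k$ such that every voter in $W$ prefers $c$ to every member of $S^*$. The criterion is \emph{universally realizable} for $k$ if every election has such a committee of size $k$.
\end{defn}

\begin{defn}
For a committee $S$, a group $W$, and a candidate $c\notin S$, let
\[
\rep_S(W,c)=\bigl|\{s\in S: s\succ_v c\text{ for some }v\in W\}\bigr|.
\]
The \emph{loss} of $W$ is $\max_{c\notin S}\,\bigl(q(W)-\rep_S(W,c)\bigr)$, taken to be $0$ if $S=C$. The loss of $S$ is the largest loss of any group.
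\end{defn}

A group loses less than one seat exactly when it has at least $\floor{q(W)}$ representatives against every outsider. We then say that it receives its \emph{lower quota}.

Exactly $k-\rep_S(W,c)$ members are ranked below $c$ by all of $W$, so the following is immediate.

\begin{prop}\label{prop:loss}
A committee $S$ is $(p,r)$-stable if and only if $\rep_S(W,c)\ge rk$ whenever $c\notin S$ and $|W|\ge pn$. For $D\ge0$, it has loss at most $D$ if and only if it is $(p,\,p-D/k)$-stable for every $p\in(D/k,1]$.
\end{prop}

In a \emph{complete party list election} \cite{sk}, the candidates are partitioned into parties, each an ordered list of $k$ candidates. Every voter ranks the parties in some order, and ranks the candidates of each party consecutively in list order. The \emph{voters of} a party are those who rank it first, and their quota is the quota of the party.

\section{Stability Near the Diagonal}\label{sec:general}

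Let $\Delta(k)$ be the supremum, over all elections, of the smallest loss of a committee of size $k$.

\subsection{Majorities Against Minorities}

Our negative results all come from one construction.

\begin{thm}\label{thm:lower}
Let $g\ge2$, $L\ge1$, $D\ge1$, and $\tau\ge0$ be integers, and let $H=3g(gD+1)^L$. For every $k\ge H(\tau+1)$ there is a complete party list election with $H$ parties, each of quota greater than $\tau$, such that under every committee of size $k$ either
\begin{enumerate}
\item some group loses at least $D$ seats, or
\item some majority loses at least $(1-1/g)(L+1)$ seats.
\end{enumerate}
\end{thm}

The parties form cycles within cycles. To avoid the first outcome, a committee must round some bloc of parties up in every cycle. The voters outside that bloc all prefer its predecessor, which contains another cycle. A single outsider can therefore collect one rounding error from every level.

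\begin{cor}\label{cor:tradeoff}
For every integer $L\ge1$ there is $\kappa_L>0$ such that the following holds for all large $k$. In some election, every committee of size $k$ under which all majorities lose fewer than $L$ seats has loss at least $\kappa_Lk^{1/L}$. In particular, for $k\ge18$, giving every majority its lower quota can force a loss of $\floor{(k-6)/12}$.
\end{cor}

\subsection{Universal Realizability}

In the other direction, a logarithmic allowance suffices in every election.

\begin{thm}\label{thm:upper}
For every election, every $k\le m$, and every $\varepsilon\in(0,1]$, there is a committee $S$ of size $k$ such that
\[
\rep_S(W,c)\ \ge\ (1-\varepsilon)\,q(W)-84\ln(1/\varepsilon)-454
\qquad\text{for all }W\subseteq V\text{ and }c\notin S.
\]
\end{thm}

We have not optimized the constants.

\begin{cor}\label{cor:general}
As $k\to\infty$,
\[
(1-o(1))\frac{\ln k}{\ln\ln k}\ \le\ \Delta(k)\ \le\ 84\ln k+455.
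\]
Moreover, $(p,r)$-stability is universally realizable whenever $pk\ge1$ and $rk\le pk-84\ln(pk)-455$.
\end{cor}

\section{Applications to Party List Preferences}\label{sec:lists}

For party lists in which every party is entitled to many seats, we can match Theorem \ref{thm:lower}.

\begin{defn}
For $h\ge2$, a complete party list election is \emph{$h$-large} if it has at most $h$ parties and each party has quota at least $2h^3$.
\end{defn}

The condition does not restrict how voters rank the parties below their first choice. A fixed profile in which each party is someone's first choice is $h$-large for all sufficiently large $k$. Standard apportionment methods perform poorly even on this domain.

\begin{ex}
Take an even number $h$ of parties whose quotas are all halves of odd integers. Any allocation misses each quota by at least $1/2$, so the underrepresented parties are short by at least $h/4$ seats in total. If their voters rank those parties above all others, they lose at least $h/4$ seats. Hence every rule that reads only first preferences, including D'Hondt's, has worst-case loss at least $h/4$.
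\end{ex}

Using the full rankings reduces this loss exponentially.

\begin{thm}\label{thm:lists}
Let $E$ be an $h$-large election, let $p\in(0,1]$ be rational, and let $L\ge1$ be an integer. One can find in polynomial time a committee under which
\begin{enumerate}
\item every group of at least $pn$ voters loses fewer than $L+\floor{1/p}-1$ seats, and
\item every group loses fewer than $h^{1/L}+L+\floor{1/p}-1$ seats.
\end{enumerate}
In particular, with $p=(n+1)/2n$, every majority loses fewer than $L$ seats and every group loses fewer than $h^{1/L}+L$.
\end{thm}

Taking $L=1$ shows that, in an $h$-large election, all majorities can receive their lower quotas at once. More generally, groups above any fixed fraction of the electorate can be held to a constant loss, whatever the number of parties.

The rule organizes the parties into a tree whose nodes are cycles of blocs, and divides the seats from the root downward. It carries an allowance of about $h^{1/L}$ seats that is reused at every node. The bound on the loss grows, by less than one seat, essentially only when the current bloc shrinks by a factor of $h^{1/L}$.

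\begin{cor}\label{cor:tight}
In the worst case over $h$-large elections, as $h\to\infty$:
\begin{enumerate}
\item for each fixed $L\ge1$, the smallest loss of a committee under which all majorities lose fewer than $L$ seats is $\Theta(h^{1/L})$;
\item the smallest loss of any committee is $(1+o(1))\ln h/\ln\ln h$.
\end{enumerate}
\end{cor}

\section{Computational Considerations}\label{sec:complexity}

We return to unrestricted elections. For fixed $p$ and $r$, the problem $(p,r)$-\textsc{Stability} takes an election and an integer $k$, and asks whether a $(p,r)$-stable committee of size $k$ exists.

\begin{thm}\label{thm:complexity}
Fix distinct rationals $p,r\in(0,1]$. Then $(p,r)$-\textsc{Stability} is
\begin{enumerate}
\item solvable in polynomial time if $r<p$, or if $r=1$ and $p\le1/2$;
\item coNP-hard if $p<r<1$, even when $m=k+1$;
\item NP-complete if $r=1$ and $1/2<p<1$.
\end{enumerate}
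\end{thm}

The case $r=1$, $p\le1/2$ is from \cite{sk}, and the case $r<p$ can also be deduced from \cite{snl}. The hardness results show that these are the only tractable points off the diagonal, unless $\mathrm{P}=\mathrm{NP}$.

\section{Discussion}\label{sec:discussion}

Majoritarian and proportional stability are compatible up to a logarithmic number of seats, but not up to a constant. Holding majorities to a constant loss can cost other groups polynomially many seats. For party lists with large parties, we found both the exponent of this trade-off and the leading term of the optimal loss.

Three questions remain. First, for unrestricted elections our bounds on $\Delta(k)$ differ by a factor of order $\ln\ln k$. We expect the lower bound to be the truth. Our proof of Theorem \ref{thm:lists}, however, relies on large parties, and so needs $k\ge2h^4$ when there are $h$ of them. Second, we do not know whether a constant loss at one fixed $p$ is attainable in all elections, as it is in $h$-large ones. Third, Theorem \ref{thm:complexity} leaves open the points $r=p<1$, including $(1/2,1/2)$.

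\appendix

\section{Proofs for Section \ref{sec:general}}

\subsection*{Proof of Theorem \ref{thm:lower}}

\begin{proof}
\textbf{The election.} Let $d=gD+1$. Take a tree whose root has $3g$ children, each of which is the root of a complete $d$-ary tree of height $L$. Number the children of each node from $0$. The $H$ leaves are the parties, and we identify a node with the set of parties below it.

There are $gk$ voters, each of quota $1/g$. First give each party quota $\tau+1/g$. This uses an integer total of at most $k$. Distribute the remainder in whole units, as evenly as possible among the children of the root and arbitrarily within each child. Since $d\equiv1\pmod g$, every node other than the root has total quota in $1/g+\mathbb Z$.

At each internal node $u$, a voter has a \emph{starting child}. It is the child containing her party if her party lies in $u$, and child $0$ otherwise. She orders the children of $u$ cyclically, beginning with her starting child. She compares two parties by this order at their lowest common ancestor. This defines a linear order in which, for every node containing her party, the parties of that node come first.

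Fix a committee $S$. For a node $u$, let $e(u)$ be its quota minus the number of members of $S$ from its parties. For each node other than the root, either $e(u)\ge1/g$ or $e(u)\le-(1-1/g)$. Call $u$ \emph{overrepresented} in the latter case.

\medskip\noindent
\textbf{Case 1: some internal node $u$ other than the root has no overrepresented child among $1,\dots,d-1$.} Let $W$ be the voters of these children. Child $d-1$ has fewer than $k$ seats, so it contains an unelected candidate $c$. A voter of child $j\ge1$ begins her ranking with the children $j,\dots,d-1$ of $u$. Hence every candidate she prefers to $c$ lies in one of the children $1,\dots,d-1$. The loss of $W$ is therefore at least the sum of $e$ over these children, which is at least $(d-1)/g=D$.

\medskip\noindent
\textbf{Case 2: there is no such node.} The values of $e$ on the children of the root sum to $0$, so one of these children, $T_0$, is overrepresented. Let $u_0$ be its cyclic predecessor. For $i=1,\dots,L$, let $T_i$ be an overrepresented child of $u_{i-1}$ other than child $0$, and let $u_i$ be its predecessor. The nodes $T_0,\dots,T_L$ are pairwise disjoint, and $u_L$ is a single party. Since $T_0$ has a seat, $u_L$ has an unelected candidate $c$.

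Let $W$ consist of all voters other than those of $T_0,\dots,T_L$. No voter in $W$ has any $T_i$ as a starting child, so each of them ranks $u_i$ before $T_i$ for every $i$. Thus all of $W$ prefers $c$ to every candidate of $T_0,\dots,T_L$, and
\[
q(W)-\rep_S(W,c)\ \ge\ -\sum_{i=0}^L e(T_i)\ \ge\ (1-1/g)(L+1).
\]
The voters outside $W$ belong to two children of the root. Their quota is at most $2(k/(3g)+1)\le k/3+2$, which is less than $k/2$ because $k\ge H\ge18$. Hence $W$ is a majority.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:tradeoff}}

\begin{proof}
Apply Theorem \ref{thm:lower} with $\tau=0$ and $g=L+1$, so that $(1-1/g)(L+1)=L$. Take the largest $D$ with $3g(gD+1)^L\le k$. Then $D=\Omega(k^{1/L})$ for fixed $L$, and $D=\floor{(k-6)/12}$ when $L=1$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

Voters will buy candidates in rounds. The following lemma describes one round.

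\begin{lem}\label{lem:round}
Let $C'\subseteq C$ be nonempty, and let the voters have budgets $b_v\ge0$ with total $B>6$. There is a set $T\subseteq C'$, together with payments within these budgets, such that:
\begin{enumerate}
\item each member of $T$ receives exactly $1$;
\item for each $c\in C'\setminus T$, the voters together pay at most $6$ to candidates that the payer ranks below $c$;
\item either $T=C'$ or $|T|\ge B/14$.
\end{enumerate}
\end{lem}

\begin{proof}
View the budget of $v$ as a continuum of \emph{coins} $(v,\theta)$, with mass $b_v$ spread uniformly over $\theta\in(1,2)$. Given $z\in[0,1]^{C'}$, the coin $(v,\theta)$ \emph{approves} $c\in C'$ if $\sum_{c'\succ_v c}z_{c'}<\theta$. Its approval set is an initial segment of the ranking of $v$ on $C'$. This set has $z$-weight less than $3$, and it has weight at least $1$ unless it is all of $C'$.

Let $\lambda_c(z)$ be the mass of the coins that approve $c$, which is continuous in $z$. Define
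\[
F(\lambda)=\{0\}\ \text{ if }\lambda<6,\qquad F(6)=[0,1],\qquad F(\lambda)=\{6/\lambda\}\ \text{ if }\lambda>6.
\]
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, some $z$ satisfies $z_c\in F(\lambda_c(z))$ for all $c$. Fix such a $z$.

First buy every $c$ with $\lambda_c>6$, charging each approving coin the fraction $1/\lambda_c=z_c/6$ of its value. No coin is charged more than half its value. Then, while some unbought candidate is approved by at least one unit of unspent money, buy it with one such unit. Let $T$ be the set bought. Property 1 holds by construction. A coin that pays for a candidate ranked below $c$ also approves $c$, and $\lambda_c\le6$ for $c\notin T$. This gives Property 2.

If $\sum_c z_c<1$, every coin approves every candidate. Then $\lambda_c=B>6$ for all $c$, and $T=C'$. Otherwise every approval set has weight at least $1$. Let $u_c$ be the unspent money that approves $c$. Weighting each unspent coin by the weight of its approval set gives
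\[
B-|T|\ \le\ \sum_{c\in C'}z_cu_c .
\]
For $c\in T$ we have $z_cu_c\le z_c\lambda_c\le6$. For $c\notin T$ we have $u_c<1$, and either $z_c=0$ or $\lambda_c=6$, so $z_cu_c\le z_c\lambda_c/6$. Finally, $\sum_cz_c\lambda_c\le3B$ because approval sets have weight less than $3$. Hence $B-|T|\le6|T|+B/2$, which gives $|T|\ge B/14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $m>k$. Give each voter the budget $(1-\varepsilon)k/n$, and let $B$ denote the total unspent money. A \emph{round at price $\pi$} applies Lemma \ref{lem:round} to the unbought candidates, with money measured in units of $\pi$. It buys at most $B/\pi$ candidates. Unless it buys all remaining candidates, it leaves at most $13B/14$ unspent.

In the first stage, run rounds at price $1$ while $B>\varepsilon k/28$. In the second stage, run rounds $j=0,1,\dots$ at price $(26/27)^j$. Stop altogether if a round at price $\pi$ is due and $B\le6\pi$.

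The first stage buys at most $(1-\varepsilon)k$ candidates. Provided no earlier round has exhausted the candidates, round $j$ of the second stage buys at most
\[
\frac{\varepsilon k}{28}\Bigl(\frac{13}{14}\Bigr)^j\Bigl(\frac{27}{26}\Bigr)^j=\frac{\varepsilon k}{28}\Bigl(\frac{27}{28}\Bigr)^j,
\]
and these numbers sum to $\varepsilon k$. By induction, at most $k<m$ candidates are ever bought, so the candidates are never exhausted. Each round buys at least one candidate, so the process stops. Extend the bought set arbitrarily to a committee $S$ of size $k$.

Fix $W$ and $c\notin S$. The initial money $(1-\varepsilon)q(W)$ of the group splits into three parts. At most $6$ is unspent. At most $\rep_S(W,c)$ is paid to members that the payer prefers to $c$, since each member receives at most $1$. The rest is paid to members that the payer ranks below $c$, and each round at price $\pi$ contributes at most $6\pi$ to it. The first stage has at most $14\ln(28/\varepsilon)+1$ rounds, and the prices of the second stage sum to at most $27$. Therefore
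\[
(1-\varepsilon)q(W)-\rep_S(W,c)\ \le\ 6+6\bigl(14\ln(28/\varepsilon)+28\bigr)\ \le\ 84\ln(1/\varepsilon)+454. \qedhere
\]
\end{proof}

\subsection*{Proof of Corollary \ref{cor:general}}

\begin{proof}
The upper bound is Theorem \ref{thm:upper} with $\varepsilon=1/k$. The last claim follows from the choice $\varepsilon=1/(pk)$ and Proposition \ref{prop:loss}.

For the lower bound, given a large integer $h$, set
\begin{equation}\label{eq:params}
g=\ceil{\ln\ln h},\qquad D=L=\Bigl\lfloor\frac{\ln\bigl(h/(3g)\bigr)}{\ln(g\ln h+1)}\Bigr\rfloor .
\end{equation}
Then $L\le\ln h$, so $3g(gD+1)^L\le h$. In the election of Theorem \ref{thm:lower}, every committee has loss at least $(1-1/g)L=(1-o(1))\ln h/\ln\ln h$. Take $h=k$ and $\tau=0$.
\end{proof}

\section{Proofs for Section \ref{sec:lists}}

\subsection*{Proof of Theorem \ref{thm:lists}}

Let $P$ be the set of parties, and let $w(A)$ be the total quota of a set $A\subseteq P$. We will choose integers $x(a)$, for $a\in P$, with sum $k$, and elect the first $x(a)$ candidates of each list. Write $x(A)=\sum_{a\in A}x(a)$, and call $e(A)=w(A)-x(A)$ the \emph{deficit} of $A$.

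\paragraph{Closed pairs.} For a party $c$ and a set $N$ with $c\in N\subseteq P$, the \emph{dissent} of $(c,N)$ is the quota of those voters of $N$ who rank some party outside $N$ above $c$. The pair is \emph{closed} if its dissent is less than $2h^2$. Only closed pairs can produce a positive loss.

\begin{lem}\label{lem:reduce}
Suppose that every party has deficit at most $2h$. Then $0\le x(a)\le k$ for all $a$, so $x$ defines a committee $S$. Let $W$ be a nonempty group, let $c'$ be an unelected candidate of party $c$, and let $N$ consist of $c$ and the parties that some voter in $W$ ranks above $c$. Then $q(W)-\rep_S(W,c')$ is at most $e(N)$, and it is at most $0$ if $(c,N)$ is not closed.
\end{lem}

\begin{proof}
We have $x(a)\ge2h^3-2h\ge0$, and the $x(a)$ sum to $k$. All elected members of party $c$ precede $c'$, so $\rep_S(W,c')=x(N)$. Every voter in $W$ is a voter of $N$ and does not dissent. Hence $q(W)-\rep_S(W,c')$ is at most $e(N)$ minus the dissent. Finally, $e(N)\le2h^2$.
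\end{proof}

\paragraph{The tree.} For disjoint nonempty sets $B,A\subseteq P$, let $\phi(B,A)$ be a party of $A$ that is the favorite within $A$ of the largest number of voters of $B$. These voters have quota at least $2h^3/h=2h^2$.

Start from the partition of $P$ into singletons. While there are at least two blocks, let each block $B$ point to the block containing $\phi(B,P\setminus B)$. Choose a directed cycle and merge its blocks. They become the \emph{children} of the new block, cyclically ordered by the pointers. This produces a rooted tree whose nodes are subsets of $P$, whose root is $P$, and whose leaves are the singletons.

For a child $B$ of a node $A$, we write $B_1,\dots,B_s$ for the other children of $A$ in cyclic order, starting after $B$. Thus $s\ge1$, and $B_s$ is the predecessor of $B$.

\begin{lem}\label{lem:tree}
Let $(c,N)$ be closed.
\begin{enumerate}
\item If $B\subseteq N$ is nonempty, $c\in A$, and $A\cap B=\emptyset$, then $\phi(B,A)\in N$.
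\item If $B$ is a child of $A$ and $c\in B$, then $N\cap(A\setminus B)=B_{j+1}\cup\dots\cup B_s$ for some $0\le j\le s$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\phi(B,A)\notin N$, then all voters of $B$ whose favorite in $A$ is $\phi(B,A)$ dissent. Their quota is at least $2h^2$, a contradiction. This proves Part 1.

Part 1 implies that if a node $B'$ lies in $N$ and avoids $c$, then its cyclic successor meets $N$. We claim that every node avoiding $c$ is contained in $N$ or disjoint from it. This is clear for leaves. For an internal node it holds for each child by induction, and if one child lies in $N$ then so does its successor, and hence so do all the children.

In Part 2, each $B_i$ is therefore contained in $N$ or disjoint from it. For $i<s$, the inclusion $B_i\subseteq N$ implies $B_{i+1}\subseteq N$.
\end{proof}

\paragraph{Splitting a node.} We choose the totals $x(A)$ from the root downward. Each node $A$ also holds a finite collection of \emph{tokens}, which record deficits incurred outside $A$. A token has a nonnegative value and a \emph{source}, which is a node disjoint from $A$. One initial token will have no source.

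Let $\sigma(A)$ be the total value of the tokens at $A$, and let $\sigma_N(A)$ be the total value of those that have a source contained in $N$. Define
\[
\omega(A)=e(A)+\sigma(A),\qquad \gamma_N(A)=\sigma_N(A)-e(N\setminus A).
\]
At a leaf $\{c\}$ with $c\in N$, these definitions give
\begin{equation}\label{eq:leaf}
e(\{c\})\le\omega(\{c\})\qquad\text{and}\qquad e(N)\le\omega(\{c\})-\gamma_N(\{c\}).
\end{equation}

Suppose that $x(A)$ and the tokens at an internal node $A$ are known. Suppose also that $M\ge1$ of its children are \emph{marked}, and that $\omega(A)\ge M-1$. We \emph{split} $A$ as follows.
\begin{enumerate}
\item Pass each token with source $B'$ to the child containing $\phi(B',A)$. Pass a token without a source to any child. Let $t(B)$ be the value received by the child $B$, and write
\[
y(B)=w(B)-x(B)+t(B).
\]
\item Cut the cycle of children after each marked child. This gives $M$ segments, each ending in a marked child. Along each segment, choose the integers $x(B)$ in order so that every partial sum of $y$ lies in $[0,1)$.
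\item The integer $\sum_Bx(B)-x(A)$ equals $\omega(A)-\sum_By(B)$. It exceeds $(M-1)-M=-1$, so it is nonnegative. Subtract it from $x(B)$ for one marked child $B$. Now $\sum_Bx(B)=x(A)$ and $\sum_By(B)=\omega(A)$.
\item Give each child $B$ a new token with source $B_s$ and value
\[
\max_{0\le j\le s}\ \sum_{i=j+1}^s y(B_i).
\]
This value is nonnegative, since $j=s$ gives the empty sum.
\end{enumerate}

\begin{lem}\label{lem:split}
After $A$ is split, each child $B$ satisfies the following.
\begin{enumerate}
\item If $B$ is marked, then $\omega(B)=\omega(A)$. Otherwise $\omega(A)\le\omega(B)<\omega(A)+1$.
\item For every closed pair $(c,N)$ with $c\in B$, we have $\gamma_N(B)\ge\gamma_N(A)$.
\end{enumerate}
\end{lem}

\begin{proof}
Since the values of $y$ sum to $\omega(A)$,
\[
\omega(B)=y(B)+\max_{0\le j\le s}\sum_{i>j}y(B_i)=\omega(A)-\min_{0\le j\le s}\sum_{i\le j}y(B_i).
\]
The minimum is at most $0$, by taking $j=0$. After Step 3, every complete segment has a nonnegative sum, and every proper initial part of a segment has its sum in $[0,1)$. Hence every run of consecutive children that begins at the start of a segment has a nonnegative sum, even if it wraps around the cycle.

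If $B$ is marked, then $B_1$ starts a segment, so the minimum is $0$. If $B$ is unmarked, prepend to $B_1,\dots,B_j$ the initial part of the segment that ends at $B$. This adds less than $1$ and yields a nonnegative sum, so the minimum exceeds $-1$. This proves Part 1.

For Part 2, take $j$ from Lemma \ref{lem:tree}(2). By Lemma \ref{lem:tree}(1), every token at $A$ whose source lies in $N$ is passed to a child that meets $N$. That child is $B$ or one of $B_{j+1},\dots,B_s$. If $\sigma'$ is the value of such tokens passed to $B$, then $\sigma_N(A)\le\sigma'+\sum_{i>j}t(B_i)$. Therefore
\[
\gamma_N(B)-\gamma_N(A)=\sigma_N(B)-\sigma_N(A)-\sum_{i>j}e(B_i)\ \ge\ \sigma_N(B)-\sigma'-\sum_{i>j}y(B_i).
\]
If $j=s$, the last sum is empty and $\sigma_N(B)\ge\sigma'$. If $j<s$, then $B_s\subseteq N$, so $\sigma_N(B)$ also counts the new token, whose value is at least that sum. In both cases the right-hand side is nonnegative.
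\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lists}]
Let $Q=\min(\floor{1/p},h)$ and $R=\ceil{h^{1/L}}$, so that $2\le R\le h$. Set $x(P)=k$, and give the root one token of value $Q-1$ without a source. Then $\omega(P)=Q-1$, and $\gamma_N(P)=0$ for all $N$. We split the internal nodes in two stages. Whenever a rule below marks no child, we mark an arbitrary one.

\medskip\noindent
\textbf{First stage.} The root belongs to the first stage. At a first-stage node $A$, mark a child $B$ if at least $pn$ voters, from the whole electorate, have their favorite party of $A$ in $B$. At most $Q$ children are marked. Split $A$, and let the marked children belong to the first stage. By Lemma \ref{lem:split}, $\omega=Q-1$ at every first-stage node, so these splits are allowed.

Each unmarked child $B$ of a first-stage node receives a further \emph{bonus} token, with value $R-1$ and source $B_s$. After this, $R-1\le\omega(B)<Q+R-1$. The node $B$ and its descendants belong to the second stage.

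\medskip\noindent
\textbf{Second stage.} At a second-stage node $A$, mark the children that contain at least $|A|/R$ parties, and split $A$. At most $R$ children are marked and $\omega$ never decreases, so these splits are allowed too.

\medskip\noindent
\textbf{All groups.} Fix a party $c$. Let $i$ count the steps from a second-stage node to an unmarked child on the path from the root to $\{c\}$. Each such step divides the number of parties by more than $R$, so $R^i<h\le R^L$ and $i\le L-1$. Also $R-1+i\le h$: this is clear for $i=0$, and follows from $R-1+i\le R^i$ otherwise. By Lemma \ref{lem:split}(1),
\begin{equation}\label{eq:omega}
\omega(\{c\})\ <\ Q+R-1+i\ \le\ \min\{2h,\ (Q+L-1)+(R-1)\}.
\end{equation}
By \eqref{eq:leaf}, every party has deficit at most $2h$, so Lemma \ref{lem:reduce} applies.

Fix a nonempty group $W$ and an unelected candidate, and let $(c,N)$ be as in that lemma. We may assume that this pair is closed, and it suffices to bound $e(N)$. Neither splits nor bonus tokens decrease $\gamma_N$ along the path to $\{c\}$, so $\gamma_N(\{c\})\ge0$. Since $R-1<h^{1/L}$, inequalities \eqref{eq:leaf} and \eqref{eq:omega} give $e(N)<h^{1/L}+L+Q-1$.

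\medskip\noindent
\textbf{Large groups.} Now suppose that $|W|\ge pn$. If $\{c\}$ is a first-stage node, then $e(N)\le\omega(\{c\})=Q-1<L+Q-1$.

Otherwise, let $B$ be the first second-stage node on the path to $\{c\}$, and let $A$ be its parent. Since $c\in A$, every voter in $W$ has her favorite party of $A$ in $N$. If $N\cap A$ were contained in $B$, then $B$ would have been marked. Hence $N$ meets $A\setminus B$, and Lemma \ref{lem:tree}(2) gives $B_s\subseteq N$. The bonus token thus counts toward $\sigma_N(B)$, so $\gamma_N(\{c\})\ge R-1$. By \eqref{eq:leaf} and \eqref{eq:omega}, $e(N)<L+Q-1$.

\medskip
The tree has fewer than $2|P|$ nodes, and all token values are multiples of $1/n$. The construction therefore takes polynomial time.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:tight}}

\begin{proof}
The upper bound in Part 1 is Theorem \ref{thm:lists}. For Part 2, apply that theorem with $L=\ceil{\ln h/(\ln\ln h-2\ln\ln\ln h)}$. Then $h^{1/L}\le\ln h/(\ln\ln h)^2$, so $h^{1/L}+L=(1+o(1))\ln h/\ln\ln h$.

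For the lower bounds, apply Theorem \ref{thm:lower} with $\tau=2h^3$ and any $k\ge h(\tau+1)$. The resulting election is $h$-large whenever $H\le h$. For Part 1, take $g=L+1$ and the largest $D$ with $H\le h$. For Part 2, take the parameters in \eqref{eq:params}.
\end{proof}

\section{Proofs for Section \ref{sec:complexity}}

\subsection*{Proof of Theorem \ref{thm:complexity}}

\begin{proof}
\textbf{Part 1.} For $r=1$ and $p\le1/2$, an $O(m^2n)$ algorithm is given in \cite[Section 4.3]{sk}. If $r<p$, Corollary \ref{cor:general} shows that the answer is yes for all $k$ above a constant depending on $p$ and $r$. For smaller $k$, we can enumerate all $S$, $S^*$, and $c$ in polynomial time.

\medskip
Both hardness proofs reduce from \textsc{Clique}. Let $G$ have $\nu$ vertices and $\mu$ edges, and let $s$ be the clique size. We may assume that $2\le s\le\nu$ and $\binom s2\le\mu$.

\medskip\noindent
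\textbf{Part 2.} Put
\[
n=k+\mu,\qquad t=\ceil{rk},\qquad f=t-1-s,\qquad a=\ceil{pn}-\tbinom s2 .
\]
Since $0<p<r<1$, we can choose $k=O(\nu^2)$ so that $pn\le t-1$, $1\le a\le f$, and $f+\nu\le k$. The candidates are $1,\dots,k$ and $z$. We identify the vertices of $G$ with $f+1,\dots,f+\nu$.

For each $i\le k$, a \emph{cyclic voter} $i$ ranks $i,i+1,\dots,k,1,\dots,i-1$. She inserts $z$ immediately after $f$ if $i\le a$, and last otherwise. For each edge, an \emph{edge voter} ranks $1,\dots,f$, then the two endpoints, then $z$, and then the rest.

A committee omits exactly one candidate $c$. By Proposition \ref{prop:loss}, it is unstable exactly when some group of at least $pn$ voters has at most $t-1$ representatives against $c$.

Suppose that $c\ne z$. The $t-1$ cyclic voters $c,c-1,\dots,c-t+2$, with indices modulo $k$, together rank above $c$ only $t-2$ numbered candidates and possibly $z$. So the committee is unstable.

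Suppose that $c=z$. A violating group contains no voter who ranks $z$ last, so it contains at least $\binom s2$ edge voters. Its representatives are $1,\dots,f$ and the endpoints of these edges. The edges thus span at most $s$ vertices, and form an $s$-clique. Conversely, the edge voters of an $s$-clique and the first $a$ cyclic voters form a violating group. Hence a stable committee exists if and only if $G$ has no $s$-clique.

\medskip\noindent
\textbf{Part 3.} Write $c\to c'$ if at least a $p$-fraction of the voters prefer $c$ to $c'$. A committee $S$ is $(p,1)$-stable exactly when $c\to c'$ and $c'\in S$ imply $c\in S$. The problem is therefore in NP.

Add isolated vertices to $G$ until $p\bigl(1-1/\binom\nu2\bigr)>1/2$. We first build a profile whose alternatives are the vertices and edges of $G$, from two types of tiered rankings.
\begin{itemize}
\item Type I, for each pair of vertices $\{u,u'\}$: first $u$ and $u'$; then the edge $uu'$, if it exists; then the other vertices; then the other edges.
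\item Type II: first all edges, then all vertices.
\end{itemize}
Use each tiered ranking twice, breaking ties once by a fixed order and once by its reverse. Replicate the voters so that the Type I rankings have equal multiplicities and form exactly a $p$-fraction of the profile.

Any two vertices split the voters evenly, and so do any two edges. A vertex is preferred to an incident edge by a fraction $p$. It is preferred to any other edge by a fraction $p\bigl(1-1/\binom\nu2\bigr)$, which lies strictly between $1/2$ and $p$. So the only arrows run from vertices to their incident edges.

Let $\lambda=\ceil{1/(1-p)}$ and $M=\mu+1$. Replace each edge by a block of $\lambda$ candidates and each vertex by a block of $\lambda M$ candidates. Replace each voter by $\lambda M$ copies. The $j$th copy keeps the voter's order of the blocks and ranks each block in its $j$th cyclic rotation. Every candidate is then preferred to its cyclic successor by a fraction at least $1-1/\lambda\ge p$. The stable committees are thus exactly the unions of blocks of total size $k$ that contain, with each edge, both of its endpoints.

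Set $k=\lambda\bigl(Ms+\binom s2\bigr)$. Since $\binom s2\le\mu<M$, a union of blocks has size $k$ exactly when it consists of $s$ vertex blocks and $\binom s2$ edge blocks. Hence a stable committee exists if and only if $G$ has an $s$-clique.
\end{proof}

\end{document}
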